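# Boosting Variational Inference: Sharp Dimension-Free Rates for Truncated Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting variational inference builds a mixture approximation of a posterior one component at a time. For Gaussians truncated to a set whose diameter is $\rho$ standard deviations, Locatello, Khanna, Ghosh and Rätsch proved a rate $e^{\rho^2/2}/T$, multiplied by a factor that depends on the dimension and the support. They left the high-dimensional behavior open. We determine how far dimension-free guarantees can go. The worst-case excess KL divergence of the best $T$-component mixture is of order exactly $\log(1+e^{\rho^2}/T^2)$. The worst-case error of fully corrective Frank-Wolfe after $T\ge e^{\rho^2}$ iterations is $e^{\rho^2}/T$, up to a power of $\log T$. The second lower bound holds in dimension $O(\log T)$, with an exact oracle and a target that is itself one of the components.

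## 1 Introduction

Variational inference replaces a posterior by the closest member of a tractable family. Boosting [2, 3] enlarges the family to mixtures and adds components greedily. It has two costs: the number of components in the answer, and the number of iterations needed to find them.

Locatello et al. [1] bounded both costs by treating boosting as a Frank-Wolfe method. Their Theorem 8 concerns isotropic Gaussians of width at least $\sigma_{\min}$, truncated to a compact set $\mathsf A$ that contains their means. Its leading term is a multiple of $N/T$, where
$$N=\exp\big(\operatorname{diam}(\mathsf A)^2/2\sigma_{\min}^2\big).$$
The multiplier depends on the dimension and on the Gaussian mass of $\mathsf A$. The authors attribute the dimension dependence to their use of the $L^2$ norm and ask what the rate means in high dimension. They also give a linear rate for the fully corrective algorithm, governed by a pyramidal width that they do not estimate.

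We find the worst case of both costs when only $N$ is fixed:

- The best $T$-component mixture has worst-case error $\Theta(\log(1+N^2/T^2))$. The factor $N$ from [1] is thus exactly the number of components needed for constant error, while the correct power of $T$ is two.
- Convexity of the support removes neither the exponential dependence on the diameter nor the $T^{-2}$ barrier.
- Fully corrective Frank-Wolfe has worst-case error $N^2/T$, up to logarithms. Its worst-case iteration count is essentially the square of the worst-case component count.

### 1.1 Related work

Later analyses of boosting in KL divergence proceed through curvature bounds [4, 5], and Campbell and Li [6] change the objective to the Hellinger distance. For targets that are Gaussian mixtures, Huix et al. [7] bound the best $T$-component error by a target-dependent multiple of $(\log T)/T$. Independent sampling removes the logarithm, as in the soft covering lemma (see [8]). Ma, Wu and Yang [9] obtain sharp, much faster rates for untruncated Gaussians on the line. We know of no earlier matching bounds that are uniform in the dimension for the family of [1].

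Our upper bound draws on three known ideas: Hilbert space factorizations of kernels, used for coresets by Phillips and Tai [10]; exact matching of leading eigenfunctions [11]; and balanced martingale rounding [12, 13]. The additional ingredient is a nuclear norm estimate with the exact factor $N$.

The usual $\Omega(1/T)$ bound for Frank-Wolfe [14] uses an optimum with no good sparse approximation. By our upper bound, such an argument cannot give more than $N^2/T^2$ here. The zig-zag examples of Canon and Cullum [15] do not apply to corrective methods. Exponential examples are known for Wolfe's method with the minimum-norm insertion rule [16] and for Kelley's method [17]. Our counter uses the lexicographic inequalities of integer programming (see Conforti et al. [18]). The work lies in making the exact KL oracle follow this counter on Gaussian atoms while the error stays near $N^2/T$.

Section 2 fixes the setting, Section 3 treats components and Section 4 treats iterations. The proofs are in the appendices.

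**Notation.** The letters $c,C$ denote positive absolute constants, and all constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We write $\|\cdot\|_*$ and $\|\cdot\|_{HS}$ for the nuclear and Hilbert–Schmidt norms. We freely use $\frac12\|q-p\|_1^2\le D^{KL}(q\|p)\le\log(1+\chi^2(q\|p))$.

## 2 Variational Inference Problem Setting

Rescale so that $\sigma_{\min}=1$. Fix $\rho\ge1$ and put $N=e^{\rho^2/2}$. A *support* is a compact set $\mathsf A\subset\mathbb R^d$ of positive volume and diameter at most $\rho$, in any dimension $d$. The atom set $\mathcal A$ consists of the densities
$$s(z)\propto e^{-\|z-\mu\|^2/2\sigma^2}\,\mathbf 1_{\mathsf A}(z),\qquad \mu\in\mathsf A,\quad 1\le\sigma\le\sigma_{\max}.$$
A *$T$-mixture* is a convex combination of at most $T$ atoms. For a target $p$ with $\log p$ integrable on $\mathsf A$, let
$$f(q)=D^{KL}(q\|p),\qquad \varepsilon(q)=f(q)-\inf_{\operatorname{conv}(\mathcal A)}f .$$
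The error $\varepsilon$ excludes the fixed loss caused by truncation. In all our lower bounds $p\in\operatorname{conv}(\mathcal A)$, so $\varepsilon=f$.

We take densities with respect to the uniform probability measure $\lambda$ on $\mathsf A$. The Gaussian factor lies in $[1/N,1]$, so all mixtures $q,q'$ satisfy
$$1/N\le q\le N,\tag{1}$$
$$f(q')=f(q)+\langle q'-q,\log(q/p)\rangle+D^{KL}(q'\|q).\tag{2}$$

## 3 Sparse Mixtures of Domain Restricted Densities

The following lemma replaces the $L^2$ diameter estimate of [1].

**Lemma 1.** *Let $q=\sum_{i=1}^m\pi_is_i$ be a mixture of atoms. Let $X:\mathbb R^m\to L^2(q)$ be the operator with columns $\sqrt{\pi_i}\,s_i/q$. Then $\|X\|_*\le31N$.*

It yields the upper half of our first result.

**Theorem 2.** *Let $\rho\ge1$, $\sigma_{\max}\ge1$ and $T\ge1$.*

*(a) There are a support and a target $p\in\operatorname{conv}(\mathcal A)$ such that every $T$-mixture $q$ satisfies*
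$$\varepsilon(q)\ge c\log(1+N^2/T^2).$$

*(b) For every support and every $q\in\operatorname{conv}(\mathcal A)$, there is a random $T$-mixture $\hat q$ of the atoms of $q$ such that, for every target,*
$$\mathbb E\,\varepsilon(\hat q)\le\varepsilon(q)+C\log(1+N^2/T^2).$$

**Discussion:** In (b) we can make $\varepsilon(q)$ arbitrarily small, so the two bounds match. Part (a) applies to every method that adds one atom per iteration, whatever its oracle and weights. In particular, no such method has a linear rate that depends only on $\rho$.

The support in (a) is a union of small balls. Both obstructions also occur on convex supports.

**Proposition 3.** *Let $\sigma_{\max}=1$.*

*(a) On $[-1,1]^d$, where $\rho^2=4d$, some $p\in\operatorname{conv}(\mathcal A)$ has $\varepsilon(q)\ge c\rho^2-\log T$ for every $T$-mixture $q$.*

*(b) For every $T$ there are a convex support of diameter at most $3$ and a target $p\in\operatorname{conv}(\mathcal A)$ with $\varepsilon(q)\ge c/T^2$ for every $T$-mixture $q$.*

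## 4 Fully Corrective Frank-Wolfe for Density Functions

We study Variant 1 of Algorithm 3 in [1], with an exact linear minimization oracle (LMO) and without the optional relocation of atoms. It starts from $\mathcal S=\{q^0\}$ and repeats
$$s^t\in\arg\min_{s\in\mathcal A}\langle s,\log(q^t/p)\rangle,\qquad \mathcal S\leftarrow\mathcal S\cup\{s^t\},\qquad q^{t+1}=\arg\min_{\operatorname{conv}(\mathcal S)}f .$$

The standard argument [14] gives a dimension-free upper bound. By (1),
$$D^{KL}(q+\gamma(s-q)\|q)\le\gamma^2\chi^2(s\|q)\le\gamma^2N^2 .$$
Hence (2) gives $\varepsilon(q^{t+1})\le(1-\gamma)\varepsilon(q^t)+\gamma^2N^2$ for all $\gamma\in[0,1]$. Induction with $\gamma=2/(t+2)$ yields
$$\varepsilon(q^T)\le\frac{4N^2}{T+2}\qquad(T\ge1).\tag{3}$$
This bound ignores both the corrective steps and the smoothness of Gaussians. Nevertheless, it is nearly attained.

**Theorem 4.** *Let $\rho\ge1$, $\sigma_{\max}=1$ and $T\ge N^2$. There are a support in dimension $O(\log T)$ and atoms $p,q^0\in\mathcal A$ such that every run of fully corrective Frank-Wolfe from $q^0$ with target $p$ satisfies*
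$$\varepsilon(q^T)\ge\frac{c\,N^2}{T\log^{24}T}.$$

In the construction, the support lies near the vertices of a path of mutually orthogonal steps. Along the path, the mass of the target falls by a factor of about $N^2$. A mixture weight of size $2^{-n}$ can therefore change the gradient at the far end by about $2^{-n}N^2$. We use weights of sizes roughly $2^{-1},\dots,2^{-n}$ to store $n$ bits. Each oracle call increments the stored number, and the oracle does not return $p$ before the count is complete.

Solving for $T$ in Theorem 2, Theorem 4 and (3) gives the following comparison.

**Corollary 5.** *For each $\rho\ge1$ and all sufficiently small $\varepsilon$, the worst-case number of components needed for error $\varepsilon$ is $\Theta(N/\sqrt\varepsilon)$. The worst-case number of fully corrective iterations is $N^2/\varepsilon$, up to a factor polylogarithmic in $N^2/\varepsilon$.*

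**Discussion:** A rate derived from the curvature constant also holds for the fully corrective algorithm. By Theorem 4, no such argument can replace the multiplier in Theorem 8 of [1] by an absolute constant, whichever norm it uses. Removing the dependence on the dimension and the support doubles the exponent from $\rho^2/2$ to $\rho^2$.

The optimal number of components is still attainable. For $T\ge N$, run $T^2$ iterations and then apply the rounding of Theorem 2(b), which never evaluates the target. The result has $T$ components and expected error $O(N^2/T^2)$.

## 5 Conclusion

For truncated Gaussians, we have determined the dimension-free approximation rate up to constants and the fully corrective rate up to logarithms. The hard instances depend on $T$, and those that attain the exact exponent of $N$ have disconnected supports. We have not determined that exponent for convex supports, nor the exact worst case of the fixed-step and norm-corrective variants. The power of $\log T$ is not optimized.

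## A Proof of Lemma 1

Say that $F(i,z)$ has *factorization norm* at most $a$ if $F(i,z)=\langle\phi_i,\psi(z)\rangle$ in some Hilbert space, with $\|\phi_i\|\le a$ and $\|\psi(z)\|\le1$. Direct sums and tensor products show that this norm is countably subadditive and submultiplicative.

Translate so that $0\in\mathsf A$, and discard zero weights. For $0\le j<\lceil\rho^2\rceil$, let $I_j$ be the set of indices with $t_i:=\rho^2/\sigma_i^2-j\in(0,1]$. For $i\in I_j$, write $s_i=k_i/Z_i$, where $Z_i=\int k_i\,d\lambda$ and
$$k_i(z)=e^{-j\|z-\mu_i\|^2/2\rho^2}\cdot e^{-t_i(\|z\|^2-2\langle z,\mu_i\rangle+\|\mu_i\|^2)/2\rho^2}.$$
The first factor is a positive semidefinite kernel with unit diagonal, so its norm is at most $1$. The exponent of the second has norm at most $\frac12+1+\frac12$. By the exponential series, $k_i(z)=\langle\phi_i,\psi(z)\rangle$ with $\|\phi_i\|\le e^2$ and $\|\psi(z)\|\le1$.

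For nonempty $I_j$, put $N_j=e^{(j+1)/2}$ and $W=\sum_{i\in I_j}\pi_i/Z_i$. Since $k_i\ge1/N_j$, we have $Z_i\ge1/N_j$ and $q\ge W/N_j$.

The columns of $X$ indexed by $I_j$ form an operator $\Psi\Phi$. Here $\Phi$ has columns $\sqrt{\pi_i}\phi_i/Z_i$, and $(\Psi h)(z)=\langle h,\psi(z)\rangle/q(z)$. We have
$$\|\Phi\|_{HS}^2\le e^4\sum_{i\in I_j}\frac{\pi_i}{Z_i^2}\le e^4N_jW,\qquad \|\Psi\|_{HS}^2=\int\frac{\|\psi\|^2}{q}\,d\lambda\le\frac{N_j}W .$$
Thus $\|\Psi\Phi\|_*\le e^2N_j$. Summing over $j$ gives $\|X\|_*\le e^{5/2}N/(1-e^{-1/2})\le31N$. ∎

## B Proof of Main Results

### B.1 Proof of Theorem 2

**(a)** For an integer $M\ge2T$, let $\mathsf A$ consist of $2M$ balls of radius $r$ centered at the vertices of a regular simplex of edge $\rho-2r$. Let $p$ be the average of the atoms with $\sigma=1$ centered at the first $M$ vertices.

Recording only which ball contains $z$ cannot increase the KL divergence. Let $U$ be the uniform law on the $2M$ labels. As $r\to0$, an atom centered in ball $i$ induces the law $(1-\ell)U+\ell\delta_i$ for some $\ell\in[0,1]$, up to an error that vanishes uniformly over atoms. For $\sigma=1$, the value of $\ell$ is $\ell_*=(N-1)/(2M+N-1)$. The estimates below are continuous in total variation, so it suffices to prove them for these limiting laws.

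The target has mass $(1+\ell_*)/2M$ on each of the first $M$ labels and $(1-\ell_*)/2M$ on each of the others. A $T$-mixture $q$ is a convex combination of $U$ and a law on a set $S$ of at most $T$ labels. It is constant off $S$, so
$$\|q-p\|_1\ge(M-T)\ell_*/M\ge\ell_*/2 .$$
Taking $M=2T$ gives $f(q)\ge c\min\{1,N^2/T^2\}$.

If $N\ge4T$, we may instead take $M=\lceil\sqrt{NT}\rceil$. Let $E=S\cup\{M+1,\dots,2M\}$. Then $q(E)\ge\frac12$ and $p(E)\le M/N+T/M\le3\sqrt{T/N}$. Hence
$$f(q)\ge q(E)\log\frac1{p(E)}-\log2\ge\frac14\log\frac NT-2 .$$
The first choice proves the claim when $N/T$ is below a large constant, and the second proves it otherwise.

**(b)** Write $q=\sum_i\pi_is_i$. If $\mathbb E\hat q=q$, then (2) gives $\mathbb Ef(\hat q)=f(q)+\mathbb E D^{KL}(\hat q\|q)$. We bound the last term.

Suppose first that $T<\max\{N,3\}$, and average $T$ independent atoms drawn from $\pi$. By (1),
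$$\mathbb E\chi^2(\hat q\|q)\le\frac1T\sum_i\pi_i\int\frac{s_i^2}q\,d\lambda\le\frac NT .$$
Jensen's inequality gives the bound $\log(1+N/T)$. This suffices because $N/T\ge\frac12$.

Otherwise put $k=\lfloor T/3\rfloor\ge T/5$. By repeating atoms, assume $\pi_i\le1/k$. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $X$. Let $\Pi$ project onto its first $k-1$ left singular vectors, or onto its range if the rank is smaller. Put $x_i=(I-\Pi)(s_i/q)$. Then
$$\sum_i\pi_i\|x_i\|^2=\sum_{j\ge k}\varsigma_j^2\le\frac{\|X\|_*^2}k.\tag{4}$$

We round $\pi$ by a random walk in $[0,1/k]^m$. Call a coordinate *free* if it lies strictly between the endpoints, and suppose there are $F\ge2k$ free coordinates. Consider the Gram matrix of the corresponding vectors $x_i/\|x_i\|$, with $0/0=0$. Its trace is at most $F$, so fewer than $F/2$ eigenvalues exceed $2$.

By counting constraints, there is a nonzero $v$, supported on the free coordinates, such that:

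- $\sum_i v_i=0$ and $\sum_i v_i\Pi(s_i/q)=0$;
- $(v_i\|x_i\|)_i$ is orthogonal to the eigenvectors with eigenvalue above $2$.

The second condition gives
$$\Big\|\sum_iv_ix_i\Big\|^2\le2\sum_iv_i^2\|x_i\|^2.\tag{5}$$
Move along $v$ or $-v$ until another coordinate reaches an endpoint, choosing the probabilities so that the step has mean zero.

After at most $m$ steps we reach a probability vector $\hat\pi$ with fewer than $2k$ free coordinates. At most $k$ coordinates equal $1/k$. Thus $\hat q=\sum\hat\pi_is_i$ is a $T$-mixture with mean $q$. Orthogonality of martingale increments and (5) give
$$\mathbb E\chi^2(\hat q\|q)=\mathbb E\Big\|\sum_i(\hat\pi_i-\pi_i)x_i\Big\|^2\le2\sum_i\operatorname{Var}(\hat\pi_i)\|x_i\|^2\le\frac2k\sum_i\pi_i\|x_i\|^2 .$$
By (4) and Lemma 1, this is $O(N^2/T^2)$. This suffices because $N\le T$. ∎

### B.2 Proof of Proposition 3

**(a)** On $[-1,1]$, let $p_1\propto e^{-z^2/2}\cosh z$ be the average of the atoms with means $\pm1$. It is not an atom, so compactness gives $D^{KL}(s\|p_1)\ge c$ for all atoms $s$. Take $p=p_1^{\otimes d}$. Atoms on the cube are products, so each has $f(s)\ge cd$. As in [19], the inequality $q\ge w_is_i$ for $q=\sum w_is_i$ gives $f(q)\ge\sum w_if(s_i)-\log T$.

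**(b)** Let $m=10T$, and choose unit vectors $\theta_1,\dots,\theta_m\in\mathbb R^3$ at mutual distances at least $c/\sqrt m$. With $\mathbf e_i$ the standard basis of $\mathbb R^m$, put
$$B=\{x\in\mathbb R^3:\|x\|\le\tfrac12\}\times[0,m^{-1/2}]^m,\qquad K=\operatorname{conv}\big(B\cup\{(\theta_i,\mathbf e_i)\}_i\big),$$
$$\mathsf A=\{(z,y)\in K\times\mathbb R^\ell:\ \ell\|y\|\le1-\operatorname{dist}(z,B)/3\}.$$
This set is convex. Since $\operatorname{diam}K\le\sqrt6$, its diameter is at most $3$ for large $\ell$. Let $p$ be the average of the atoms with means $(\theta_i,\mathbf e_i,0)$.

The fiber over $z$ has volume proportional to $(1-\operatorname{dist}(z,B)/3)^\ell$. As $\ell\to\infty$, the $z$-marginals of the atoms therefore converge, uniformly in total variation, to Gaussians truncated to $B$ with means in $K$. We use only bounded tests, so we may work with these limits.

Let $q$ have weights $w_t$ and means $(x_t,x_t')\in\mathbb R^3\times[0,1]^m$. Write one such mean as a convex combination $\alpha_0b+\sum_{i\ge1}\alpha_i(\theta_i,\mathbf e_i)$, where $b\in B$ has first block $\theta_0$. Then
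$$1-\|x_t\|^2=\alpha_0(1-\|\theta_0\|^2)+\frac12\sum_{i,j\ge0}\alpha_i\alpha_j\|\theta_i-\theta_j\|^2\ge\frac cm\Big(1-\max_{i\ge1}\alpha_i\Big).$$
Since $x'_{t,i}\ge\alpha_i$, some index $i_t$ satisfies $1-\|x_t\|\ge(c/m)(1-x'_{t,i_t})$.

*Case 1: $\sum_t w_tx'_{t,i_t}\le\frac12$.* Let $\psi$ be the squared norm of the first block of $z$. Its mean under an atom is a function $F(a)$ of $a=\|x_t\|$. The radius $r$ has density proportional to $re^{-r^2/2}\sinh(ar)$, so $F'(a)=\operatorname{Cov}(r^2,r\coth(ar))>0$ for $a>0$. Hence $F(1)-F(a)\ge c(1-a)$ on $[0,1]$, and $\mathbb E_p\psi-\mathbb E_q\psi\ge c/m$.

*Case 2: $\sum_t w_tx'_{t,i_t}>\frac12$.* Let $\psi$ be the sum of the coordinates of the second block indexed by the set $\{i_t\}_t$. Under an atom, these coordinates are independent with means $G(x'_{t,i})$. The derivative $G'$ is the variance of a density on $[0,m^{-1/2}]$ whose values differ by a factor of at most $e^{1/3}$. Thus $1/(18m)\le G'\le1/(8m)$, and
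$$\mathbb E_q\psi-\mathbb E_p\psi\ge\frac1{36m}-\frac Tm\cdot\frac1{8m}\ge\frac cm .$$

In both cases Hoeffding's lemma gives $\log\mathbb E_pe^{a(\psi-\mathbb E_p\psi)}\le a^2/4$ for all real $a$. In Case 2, apply it first conditionally on the atom and then to the conditional mean. The Donsker–Varadhan inequality $f(q)\ge a\mathbb E_q\psi-\log\mathbb E_pe^{a\psi}$, with $a=\pm c/m$, gives $f(q)\ge c/m^2$. ∎

### B.3 Proof of Theorem 4

Let $n=\max\{n_0,\lceil\log_2T\rceil\}$, where $n_0$ is a sufficiently large absolute constant. Set
$$L=2n,\qquad \alpha=\frac{\rho^2-1/2}L,\qquad \theta=e^{-\alpha},\qquad \beta=\frac1{2+1/n},$$
$$\zeta=n^{-5},\qquad \eta^2=n^{-24}N^22^{-n},\qquad \kappa=n^8\eta^2,\qquad \Delta=2\eta/\zeta .$$
From $2^n\ge N^2$ and $\rho\ge1$ we get
$$\rho^2\le n,\qquad \eta\le n^{-12},\qquad \beta\le\tfrac12\le\theta^2,\qquad \alpha\ge\tfrac1{4n},\qquad \theta^L=\sqrt e/N^2 .$$
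Steps 1–5 construct and analyze a problem on the finite set $\Omega=\{*,0,1,\dots,L\}$. Step 6 transfers it to a support of positive volume.

**Step 1: the atoms.** Define a stochastic matrix by $P_{jz}=\theta^{(z-j)_+}/Z_j$ for $0\le j,z\le L$. Its normalizers satisfy $1\le Z_0\le Z_j\le L+1$.

We have $\theta^{(z-j)_+}=\theta^{-j/2}\theta^{|j-z|/2}\theta^{z/2}$. The Kac–Murdock–Szegő matrix $(\theta^{|j-z|/2})$ has a tridiagonal inverse. Multiplied by $1-\theta$, this inverse has diagonal $(1,1+\theta,\dots,1+\theta,1)$ and off-diagonal entries $-\sqrt\theta$. Therefore
$$P^{-1}\text{ is tridiagonal, with entries }O(n^2).\tag{6}$$

Let $b_j$ be row $j$ of $P$, with its mass at $0$ split equally between $0$ and $*$. Pointwise,
$$b_j\le\theta^{-j}b_0,\qquad b_j\le(L+1)b_i\ \ (j\le i),\qquad b_j(0)=b_j(*)\ge\frac1{2L+2}.\tag{7}$$
Put $g=\delta_0-\delta_*$, and let $\bar q$ denote $q$ with the points $0$ and $*$ merged. Every vector of total mass one has a unique expansion
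$$q=\sum_{j=0}^Lw_jb_j+yg,\qquad w=\bar qP^{-1},\quad y=\frac{q(0)-q(*)}2,\quad \sum_jw_j=1 .$$

For $1\le i\le n$, let $\omega_{2i}=\zeta\beta^i$ and $\omega_{2i-1}=\zeta^2\beta^i/4$. Let $\omega_0=1-\sum_{j\ge1}\omega_j$. The target is
$$p=\sum_j\omega_jb_j+\eta g .$$
For each nonempty $J\subseteq\{1,\dots,n\}$, with $i=\max J$, define
$$a_J=b_{2i}+\zeta(b_0-b_{2i})+\zeta|J|\Big(\sum_{j\in J}(b_{2j-1}-b_{2i})+\Delta g\Big).$$
The expansions of $p$ and of each $a_J$ have $w\ge0$, $w_0\ge\zeta$ and $0\le y\le2n\eta$. By (7) and $\beta\le\theta^2$,
$$p/b_0=1+O(n^{-4}),\qquad a_J/b_{2i}=1+O(n^{-2}).\tag{8}$$
In particular, these are positive probability vectors.

**Step 2: the atoms are Gaussian.** Let $\mathbf e_0,\dots,\mathbf e_L$ be an orthonormal basis of $\mathbb R^{L+1}$. Put
$$\xi_0=0,\qquad \xi_z=\sqrt\alpha(\mathbf e_1+\dots+\mathbf e_z),\qquad \xi_*=r\mathbf e_0,\quad r=n^3\eta .$$
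Let $\nu$ be the probability measure with mass $\nu_z\propto b_0(z)e^{\|\xi_z\|^2/2}$ at $\xi_z$, for $z\in\Omega$. The Gaussian with mean $\mu$ relative to $\nu$ is the probability vector
$$s_\mu(z)\propto\nu_ze^{-\|\xi_z-\mu\|^2/2}\propto b_0(z)e^{\langle\mu,\xi_z\rangle}.$$
Since $\langle\xi_j,\xi_z\rangle=\alpha\min\{j,z\}$ and $\langle\xi_j,\xi_*\rangle=0$, we have $s_{\xi_j}=b_j$. The mean $\xi_*$ gives one more atom,
$$b_*=(1-h)b_0+h\delta_*,\qquad 0<h\le r^2 .$$

A probability vector of the form $b_je^{\ell}$ equals $s_\mu$ for
$$\mu=\xi_j+\frac{\ell(*)-\ell(0)}r\,\mathbf e_0+\sum_{z=1}^L\frac{\ell(z)-\ell(z-1)}{\sqrt\alpha}\,\mathbf e_z .$$
For the vectors in (8), $\|\ell\|_\infty=O(n^{-2})$ and $|\ell(*)-\ell(0)|=O(n^2\eta)$. Hence $\|\mu-\xi_j\|=O(1/n)$.

Let $V$ consist of these means and all the points $\xi_z$. Since $\rho\le\sqrt n$,
$$\operatorname{diam}V\le\sqrt{\rho^2-1/2}+O(1/n)<\rho .$$
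The atoms with means in $V$ are exactly $b_0,\dots,b_L$, $b_*$, $p$ and the $a_J$. We run the algorithm on them from $q^0=b_0$.

**Step 3: stability of the weights.** For a positive probability vector $q$, put
$$u=\log(q/p),\qquad R(a)=\langle a-q,u\rangle,\qquad v_j=R(b_j),\qquad \gamma=u(*)-u(0).$$
The LMO minimizes $R$. For any vector of mass one,
$$R\Big(\sum_jw'_jb_j+y'g\Big)=\sum_jw_j'v_j-\gamma y'.\tag{9}$$
Define $\tilde u(0)=(u(0)+u(*))/2$ and $\tilde u(z)=u(z)$ for $z\ge1$. Then
$$\tilde u-f(q)\mathbf 1=P^{-1}v.\tag{10}$$

**Claim.** *If $|\gamma|\le n^2\eta$ and $\max_{i,j}|v_i-v_j|\le\kappa$, then $\bar q\ge\bar p/2$ and $|w_j-\omega_j|\le\omega_j/(4n)$ for all $j$.*

By (7), $\log(p(0)/p(*))=O(n\eta)$. Subtracting $\gamma$ gives $\log(q(0)/q(*))=O(n^2\eta)$. The identity
$$\log\frac{x+x'}2-\frac{\log x+\log x'}2=\log\cosh\Big(\frac12\log\frac x{x'}\Big)$$
then shows that $\log(\bar q/\bar p)=\tilde u+O(n^4\eta^2)$.

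By (6), (10) and $P\mathbf 1=\mathbf 1$, this function is within $O(n^2\kappa)$ of a constant. Both $\bar q$ and $\bar p$ have mass one, so $\log(\bar q/\bar p)=O(n^2\kappa)=O(n^{-14})$. This gives $\bar q\ge\bar p/2$.

By (8), $\bar p(z)\le2\theta^z$. Since $w-\omega=(\bar q-\bar p)P^{-1}$ and $P^{-1}$ is tridiagonal, $|w_j-\omega_j|=O(n^4\kappa\theta^j)$. Finally, $\beta\le\theta^2$ gives
$$\theta^j/\omega_j=O\big(\zeta^{-2}(\theta^2/\beta)^n\big)=O(n^{10}2^n/N^2).$$
Thus $|w_j-\omega_j|/\omega_j=O(n^{-2})$, which proves the claim.

We also use a standard fact. If an affine slice of the probability simplex contains a positive vector, then the minimizer of $f$ plus a linear function on that slice is positive. This holds because $x\log x$ has slope $-\infty$ at zero.

**Step 4: the first $L$ calls return $b_1,\dots,b_L$ in some order.** Suppose that $b_0\in\mathcal S\subsetneq\{b_0,\dots,b_L\}$, and let $q$ minimize $f$ on $\operatorname{conv}(\mathcal S)$. Then $y=0$ and $\gamma=O(n\eta)$. Optimality gives $v_j\ge0$ for $b_j\in\mathcal S$.

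We first show that $v_{\min}:=\min_jv_j<-\kappa$. If not, put $\psi_j=\max\{0,-v_j\}\in[0,\kappa]$. Then $q$ satisfies the optimality conditions for $f+\sum_j\psi_jw_j$ on $\operatorname{conv}\{b_0,\dots,b_L\}$.

Let $q'$ minimize the same function over all probability vectors with $y=0$. It is positive, so its values $v'_j+\psi_j$ do not depend on $j$. It has the same $\gamma$ as $q$. By the claim, all its weights are positive, so it lies in $\operatorname{conv}\{b_0,\dots,b_L\}$. Strict convexity forces $q'=q$. This is impossible because $q$ has a zero weight.

We now compare the other atoms with $v_{\min}$. If $a$ is $p$ or some $a_J$, then (9) and $v_0\ge0$ give
$$R(a)\ge(1-\zeta)v_{\min}-O(n^2\eta^2)>v_{\min},$$
because $\zeta\kappa=n^3\eta^2$. Also $u(*)\ge-\log(2L+2)$ and $f(q)\le f(b_0)\le1$, so
$$R(b_*)=(1-h)v_0+h\big(u(*)-f(q)\big)\ge-O(n^6\eta^2\log n)>-\kappa .$$
The LMO therefore returns one of the missing $b_j$.

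**Step 5: the algorithm counts in binary.** Order $\{0,1\}^n$ lexicographically. For a string $k$, let
$$J(k)=\{i:k_i=0\},\qquad \mathcal S_k=\{b_0,\dots,b_L\}\cup\{a_{J(k')}:k'<k\}.$$
Step 4 ends with $\mathcal S=\mathcal S_{0\cdots0}$. We show that the minimum of $f$ on $\operatorname{conv}(\mathcal S_k)$ is at least $\eta^2/2$, and that the next atom is $a_{J(k)}$ unless $k=1\cdots1$.

*A candidate minimizer.* Let $q$ minimize $f$ over the probability vectors in the affine space
$$H=\Big\{y=\Delta\sum_ik_iw_{2i-1}\Big\}.$$
The point of $H$ with $w=\omega$ has $0\le y\le\zeta\eta$. It is positive, and its $\chi^2$ divergence from $p$ is $O(n\eta^2)$. Hence $q$ is positive and $\|q-p\|_1=O(\sqrt n\,\eta)$. Since $p(0),p(*)\ge c/n$, it follows that $|\gamma|=O(n^{3/2}\eta)$.

By stationarity, $R$ vanishes on $H$. This space contains $b_0$, each $b_{2i}$ and each $b_{2i-1}+\Delta k_ig$. Therefore
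$$v_0=v_{2i}=0,\qquad v_{2i-1}=\gamma\Delta k_i.\tag{11}$$
As $|\gamma|\Delta=O(n^{13/2}\eta^2)\le\kappa$, the claim applies. It gives $0\le y\le\zeta\eta$ and $y/\bar q(0)<\eta/\bar p(0)$. The latter says that $q(0)/q(*)<p(0)/p(*)$, so $\gamma>0$. The former gives $\|q-p\|_1\ge2(\eta-y)\ge\eta$, and hence
$$f(q)\ge\eta^2/2.\tag{12}$$

*The candidate lies in $\operatorname{conv}(\mathcal S_k)$.* For each $i$ with $k_i=1$, put $J_i=\{i\}\cup\{j<i:k_j=0\}$. This is the zero set of the string $k_1\cdots k_{i-1}01\cdots1<k$, so $a_{J_i}\in\mathcal S_k$. Give this atom the weight $\pi_i=w_{2i-1}/(\zeta|J_i|)$.

The remainder $q-\sum_{i:k_i=1}\pi_ia_{J_i}$ has the following coefficients:

- On $g$, and on $b_{2j-1}$ when $k_j=1$, the coefficient is zero.
- On $b_{2j-1}$ when $k_j=0$, it is at least
$$w_{2j-1}-\sum_{i>j}w_{2i-1}\ge\omega_{2j-1}\Big[1-\frac1{4n}-\Big(1+\frac1{4n}\Big)\frac n{n+1}\Big]>0,$$
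where we used $\beta/(1-\beta)=n/(n+1)$.
- On $b_{2i}$ with $i\ge1$, it is at least $w_{2i}-w_{2i-1}/\zeta>0$.
- On $b_0$, it is at least $w_0-\sum_iw_{2i-1}>0$.

Thus $q\in\operatorname{conv}(\mathcal S_k)$.

*The candidate is optimal.* By (9) and (11),
$$R(a_J)=2\eta\gamma\,|J|\Big(\sum_{j\in J}k_j-1\Big).\tag{13}$$
If $k'<k$, the first position $j$ where they differ has $j\in J(k')$ and $k_j=1$. Together with (11), this shows that $R\ge0$ on $\mathcal S_k$. So $q$ is the fully corrective iterate.

*The next atom.* Let $k\ne1\cdots1$. The value in (13) is negative exactly when $J\subseteq J(k)$. It is uniquely minimized at $J=J(k)$, where it is at most $-2\eta\gamma$. The remaining atoms satisfy $R(b_j)\ge0$, $R(p)\ge-\eta\gamma$ and, by (6), (10) and (11),
$$R(b_*)=h\big(\gamma/2+(P^{-1}v)_0\big)\ge h\gamma\big(\tfrac12-O(n^2\Delta)\big)>0 .$$
The LMO therefore returns $a_{J(k)}$, and $\mathcal S_k$ becomes the set associated with the successor of $k$.

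The error never increases along a run. Hence (12) holds for every iterate up to time $L+2^n-1\ge T$.

**Step 6: a support of positive volume.** For small $\tau>0$, let $\mathsf A_\tau$ be a union of disjoint closed balls centered at the points of $V$. Give the ball at $\xi_z$ volume $\tau\nu_z$, and every other ball volume $\tau^2$. For small $\tau$ the diameter is below $\rho$. Take as target and initial point the truncated Gaussians with the same means as $p$ and $b_0$.

As $\tau\to0$, the uniform measure on $\mathsf A_\tau$ converges weakly to $\nu$. The atom densities relative to it converge uniformly in $(\mu,z)$ on bounded sets and stay bounded away from zero there. Consequently, the objective and the LMO scores converge uniformly to their discrete counterparts, as continuous functions of the weights and means of a $(T+1)$-mixture and of the mean of the candidate atom.

Suppose that along a sequence $\tau\to0$ there were runs with $f(q^T)<\eta^2/4$. Pass to a subsequence along which all their weights and means converge. The limiting means lie in $V$, and the inequalities defining the LMO and the corrective step pass to the limit. The limit is thus a run of the discrete problem with $f(q^T)\le\eta^2/4$, contradicting Step 5.

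For sufficiently small $\tau$, every run on $\mathsf A_\tau\subset\mathbb R^{2n+1}$ therefore satisfies
$$\varepsilon(q^T)\ge\frac{\eta^2}4=\frac{N^2}{4n^{24}2^n}\ge\frac{c\,N^2}{T\log^{24}T}.\qquad∎$$
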